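# The moment hierarchy does not converge on the circle

Claude

*Autonomous unpublished manuscript*

## Summary

The moment (Lasserre) hierarchy is known to converge to the maximum density of a distance-avoiding set on the unit sphere in $\mathbb R^n$ when $n\ge3$. This paper shows that convergence can fail when $n=2$: for a suitable compact set of forbidden distances, all levels exceed the maximum density by an arbitrarily large factor. The same happens for some Cayley graph of every infinite compact metrizable group. The examples are assembled from Cayley graphs of $\mathbb F_p^n$ on which the first $\Omega(n)$ levels overestimate the independence ratio by an additive constant. For finitely many forbidden distances on the circle, the hierarchy does converge.

## 1. Introduction

Given $n\ge2$ and $D\subseteq(-1,1)$, let $G_n(D)$ be the graph on $S^{n-1}$ in which $x$ and $y$ are adjacent if $x^{\mathsf T}y\in D$. Its measurable independence number $\alpha(G_n(D))$ is the largest fraction of the sphere that a measurable set can cover while avoiding the inner products in $D$. For $D=\{0\}$, computing this number is Witsenhausen's problem.

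Bekker, Kuryatnikova, Oliveira, and Vera [4] and Bekker [3] studied three hierarchies of upper bounds on this number. From strongest to weakest, they are the *moment hierarchy* $\mathrm M_r$, the *block moment hierarchy*, and the *completely positive hierarchy*. If $n\ge3$, the weakest converges [3, Theorem 5.5], hence so do the others. The proof uses the decay of the Jacobi polynomials, which has no counterpart on the circle, and Bekker [3, §5.4] names the extension to other groups as the main open problem in this setting.

That discussion concerns a method of proof for the weakest hierarchy. Here we ask about the strongest: *can the moment hierarchy of a compact homogeneous graph converge to the wrong number?*

There are reasons to expect that it cannot. It converges for finite graphs, by Laurent [18], and for compact packing graphs, by De Laat and Vallentin [17]. In the limit, it takes every finite subgraph into account. Moreover, the completely positive formulation of DeCorte, Oliveira, and Vallentin [9] is exact on the circle. The answer is nevertheless yes.

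**Theorem 1.1.** *For every integer $t\ge1$ there is a compact set $D\subseteq[0,1)$ such that $G=G_2(D)$ satisfies*
$$0<\alpha(G)\le(131/132)^t\,2^{-31t}\qquad\text{and}\qquad \mathrm M_r(G)\ge2^{-31t}\quad\text{for all }r\ge1.$$

So the limit is not within any constant factor of $\alpha(G)$, and the hypothesis $n\ge3$ is necessary for all three hierarchies. Among compact groups, the circle is no exception. For a prime $p$, write
$$\delta_p=p^{-p^3-23}\qquad\text{and}\qquad\epsilon_p=1/\max\{132,p^3\}.$$

**Theorem 1.2.** *If $\Gamma$ is an infinite compact metrizable group, then there is a prime $p$ with the following property. For every integer $t\ge1$ and every neighborhood $U$ of $1$, there is a closed symmetric set $S\subseteq U\setminus\{1\}$ whose Cayley graph $G$ satisfies*
$$0<\alpha(G)\le(1-\epsilon_p)^t\delta_p^t\qquad\text{and}\qquad\mathrm M_r(G)\ge\delta_p^t\quad\text{for all }r\ge1.$$

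Hence the moment hierarchy converges for all Cayley graphs of a compact metrizable group if and only if the group is finite. Both theorems come from the following statement about finite graphs, in which $\alpha$ denotes the independence ratio.

**Theorem 1.3.** *If $p$ is a prime and $m$ is large enough, then there is a Cayley graph $X$ of a vector space of dimension $12m+p^3+23$ over $\mathbb F_p$ such that*
$$\alpha(X)\le(1-\epsilon_p)\delta_p\qquad\text{and}\qquad\mathrm M_r(X)\ge\delta_p\quad\text{for all }1\le r\le m/1344.$$

For two-point bounds on abelian groups, large gaps go back to Bourgain [6]; see also Matolcsi and Ruzsa [19]. Gaps at high levels are known for general finite graphs, through the work of Grigoriev [13], Schoenebeck [21], and Tulsiani [22]. Those graphs come from random constraint systems and are not translation invariant. The standard translation-invariant candidates are the Frankl–Rödl graphs, but Kauers, O'Donnell, Tan, and Zhou [15] showed that, for each fixed relative distance, a bounded level certifies that their independence ratio tends to $0$. We know of no earlier family of abelian Cayley graphs with a constant additive gap at unbounded levels.

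$$*\quad*\quad*$$

A vertex of the graph in Theorem 1.3 consists of a point and a few values that eight bilinear forms might take there. A large independent set yields bilinear forms that solve a certain linear system. This system has no solution, but every contradiction involves a matrix of rank $\Omega(m)$, while level $r$ only handles matrices of rank $O(r)$.

Several ingredients are borrowed. Turning constraints into a graph is due to Feige, Goldwasser, Lovász, Safra, and Szegedy [10]. Encoding a matrix by the table of its form is familiar from Arora, Lund, Motwani, Sudan, and Szegedy [2], and the decoding follows Blum, Luby, and Rubinfeld [5]. The feasible solution is that of Grigoriev and Schoenebeck, with rank in place of Hamming weight. Rank is controlled by a subspace design in the sense of Guruswami and Xing [14], much as in Forbes and Guruswami [11].

Sections 3 and 4 prove Theorem 1.3. Section 5 places infinitely many of these graphs in one compact group, each at its own scale. Section 6 shows that infinitely many distances are needed in Theorem 1.1.

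## 2. Notation and preliminaries

### Graphs and the moment hierarchy

Let $\Gamma$ be a compact metrizable group with Haar probability measure $\mu$, and let $S=S^{-1}$ be a closed subset of $\Gamma\setminus\{1\}$. In the *Cayley graph* $\mathrm{Cay}(\Gamma,S)$, vertices $x$ and $y$ are adjacent if $x^{-1}y\in S$. Left translations are automorphisms of this graph. Finite graphs always carry the uniform probability measure. In both cases, $\alpha(G)$ is the supremum of the measures of measurable independent sets.

Let $\mathrm{Sub}_k(V)$ be the family of subsets of $V$ with at most $k$ elements. The empty set is isolated, and the other sets have the quotient topology under the map that sends $v\in V^k$ to $[\![v]\!]=\{v_1,\ldots,v_k\}$. For a graph $G$ with vertex set $V$, the $r$th level of the moment hierarchy is
$$
\begin{array}{rl}
\mathrm M_r(G)=\sup&\int_V\phi(\{x\})\,d\mu(x)\\
&\phi(\emptyset)=1,\\
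&\phi(J)=0\quad\text{if $J$ is not independent},\\
&(J,J')\mapsto\phi(J\cup J')\text{ is positive semidefinite on }\mathrm{Sub}_r(V),\\
&\phi\in C(\mathrm{Sub}_{2r}(V)).
\end{array}
$$
Here a kernel is positive semidefinite if all its finite principal submatrices are.

The numbers $\mathrm M_r(G)$ are nonincreasing in $r$. For a Cayley graph they are at least $\alpha(G)$, and each level of the other two hierarchies is at least some $\mathrm M_r(G)$ [3, Theorems 5.1 and 5.2]. If $G$ is finite and $r\ge|V|$, then $\mathrm M_r(G)=\alpha(G)$ [18].

### Two operations on feasible solutions

**Lemma 2.1.** *Let $G=\mathrm{Cay}(\Gamma,S)$, let $X$ be a finite Cayley graph, and let $B\subseteq\Gamma$ be a Borel set. If there is a Borel graph homomorphism $h:G[B]\to X$, then $\mathrm M_r(G)\ge\mu(B)\,\mathrm M_r(X)$.*

*Proof.* Take a feasible solution $\nu$ of $\mathrm M_r(X)$. After averaging over translations, $\nu(\{u\})$ equals the objective value for every vertex $u$. Set $\phi_0(J)=\nu(h(J))$ if $J\subseteq B$ and $\phi_0(J)=0$ otherwise. Then $\phi_0(\emptyset)=1$, and $\phi_0$ vanishes on sets containing an edge. The kernel
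$$\phi_0(J\cup J')=\mathbf 1[J\subseteq B]\,\mathbf 1[J'\subseteq B]\,\nu(h(J)\cup h(J'))$$
is positive semidefinite. These properties pass to $\phi(J)=\int_\Gamma\phi_0(\gamma J)\,d\mu(\gamma)$, whose objective value is $\mu(B)$ times that of $\nu$.

It remains to check continuity. For $v\in\Gamma^{2r}$,
$$\phi([\![v]\!])=\sum_{u\in V(X)^{2r}}\nu([\![u]\!])\int_\Gamma\prod_{i=1}^{2r}\mathbf 1_{h^{-1}(u_i)}(\gamma v_i)\,d\mu(\gamma).$$
The translation average of a product of bounded measurable functions is continuous [4, Lemma 3.2], so $\phi$ is continuous. ∎

For a finite graph $X$, let $X^{\vee t}$ be the graph on $V(X)^t$ in which two tuples are adjacent if they are adjacent in at least one coordinate. If $X$ is a Cayley graph of a group, then $X^{\vee t}$ is a Cayley graph of the $t$th power of that group.

**Lemma 2.2.** *We have $\alpha(X^{\vee t})\le\alpha(X)^t$ and $\mathrm M_r(X^{\vee t})\ge\mathrm M_r(X)^t$.*

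*Proof.* An independent set lies in the product of its $t$ projections, each of which is independent. If $\nu$ is feasible for $\mathrm M_r(X)$, then $J\mapsto\prod_{j=1}^t\nu(\mathrm{pr}_jJ)$ is feasible for $\mathrm M_r(X^{\vee t})$ by the Schur product theorem. Its objective value is the $t$th power of that of $\nu$. ∎

## 3. A linear system with no low-rank contradiction

Fix a prime $p$, and write $\mathbb F=\mathbb F_p$ and $W=\mathbb F^{3m}$. Let $\mathcal M$ be the space of $8$-tuples of $m\times m$ matrices over $\mathbb F$. The *weight* of $P\in\mathcal M$ is $|P|=\sum_{i=1}^8\operatorname{rank}P_i$; it is subadditive. Matrices $A_1,\ldots,A_8\in\mathbb F^{m\times3m}$ define a linear map
$$\Phi:\mathbb F^{3m\times3m}\to\mathcal M,\qquad\Phi(N)=(A_iNA_i^{\mathsf T})_{i=1}^8.$$

**Lemma 3.1.** *If $m$ is large enough, then the $A_i$ can be chosen so that $|\Phi(N)|\ge\operatorname{rank}N$ whenever $\operatorname{rank}N\le m/14$.*

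*Proof.* First find matrices such that
$$\sum_{i=1}^8\dim(K\cap\ker A_i)\le\tfrac72\dim K\tag{1}$$
for every subspace $K\subseteq W$ of dimension at most $m/14$.

Choose the $A_i$ independently and uniformly at random, and fix $K$ of dimension $\rho$. It has at most $p^{\rho a}$ subspaces of dimension $a$, and each lies in $\ker A_i$ with probability $p^{-ma}$. So $\dim(K\cap\ker A_i)\ge a$ with probability at most $p^{-(m-\rho)a}$. Summing over the possible tuples of dimensions, (1) fails for $K$ with probability at most $(\rho+1)^8p^{-7\rho(m-\rho)/2}$. There are at most $p^{3m\rho}$ choices of $K$, so the total probability of failure is at most
$$\sum_{1\le\rho\le m/14}(\rho+1)^8p^{\rho(7\rho-m)/2}\le\sum_{\rho\ge1}(\rho+1)^8p^{-\rho m/4}.$$
This is less than $1$ for large $m$.

Now let $N$ have rank $\rho\le m/14$. Write $N=BC^{\mathsf T}$, where $B$ and $C$ have $\rho$ columns, spanning subspaces $K$ and $K'$ respectively. Sylvester's rank inequality gives
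$$\operatorname{rank}(A_iNA_i^{\mathsf T})\ge\rho-\dim(K\cap\ker A_i)-\dim(K'\cap\ker A_i).$$
Sum over $i$ and use (1) to obtain $|\Phi(N)|\ge8\rho-7\rho=\rho$. ∎

Fix such matrices. Since $9m^2>8m^2$, there is a nonzero $N_0\in\ker\Phi$. Choose a position at which $N_0$ has a nonzero entry, and let $\beta(N)$ be the entry of $N$ in that position. Then $\beta(xy^{\mathsf T})=\ell(x)\ell'(y)$ for two coordinate functions $\ell$ and $\ell'$ on $W$.

Identify $Q\in\mathcal M^*$ with a tuple of $m\times m$ matrices $Q_i$, and associate with it the bilinear forms
$$q_i(x,y)=(A_ix)^{\mathsf T}Q_i(A_iy).\tag{2}$$
Then $Q(\Phi(xy^{\mathsf T}))=\sum_iq_i(x,y)$. For nonzero $\sigma\in\mathbb F$, the system
$$\sum_{i=1}^8q_i(x,y)=\sigma\ell(x)\ell'(y)\qquad\text{for all }x,y\in W\tag{3}$$
has no solution $Q$. Indeed, a solution would satisfy $Q\circ\Phi=\sigma\beta$ on rank-one matrices, hence everywhere, and this fails at $N_0$.

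The next lemma gives a substitute for a solution with $\sigma=1$. Let $\zeta=e^{2\pi i/p}$. The characters $\chi_P(Q)=\zeta^{Q(P)}$ with $P\in\mathcal M$ form a basis of the complex functions on $\mathcal M^*$. Say that a function has *degree at most $d$* if it is a linear combination of the $\chi_P$ with $|P|\le d$. Degrees add under multiplication.

**Lemma 3.2.** *If $1\le d\le m/56$, then there is a linear functional $\widetilde{\mathbb E}$ on the functions on $\mathcal M^*$, real on real functions, such that*

1. *$\widetilde{\mathbb E}\chi_{\Phi(N)}=\zeta^{\beta(N)}$ if $\operatorname{rank}N\le1$, and in particular $\widetilde{\mathbb E}1=1$;*
2. *$\widetilde{\mathbb E}|f|^2\ge0$ if $f$ has degree at most $d$.*

*Proof.* Set $\widetilde{\mathbb E}\chi_P=\zeta^{\beta(N)}$ if $P=\Phi(N)$ for some $N$ of rank at most $2d$, and set $\widetilde{\mathbb E}\chi_P=0$ otherwise. Two such matrices $N$ differ by an element of $\ker\Phi$ of rank at most $4d\le m/14$, so they are equal by Lemma 3.1. Thus $\widetilde{\mathbb E}$ is well defined and satisfies the first property. It is real on real functions because its values at $\chi_P$ and $\chi_{-P}$ are conjugate.

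For $P$ and $P'$ of weight at most $d$, write $P\sim P'$ if $P-P'=\Phi(N)$ with $\operatorname{rank}N\le2d$, and denote this matrix by $N(P,P')$. The relation is reflexive and symmetric. If $P\sim P'\sim P''$, then $N=N(P,P')+N(P',P'')$ has rank at most $4d$, so Lemma 3.1 gives
$$\operatorname{rank}N\le|\Phi(N)|=|P-P''|\le2d.$$
Hence $P\sim P''$ and $N(P,P'')=N$.

So $\sim$ is an equivalence relation. Choose a representative $P_C$ of each class $C$. If $f=\sum_{|P|\le d}c_P\chi_P$, then
$$\widetilde{\mathbb E}|f|^2=\sum_{P\sim P'}c_P\overline{c_{P'}}\,\zeta^{\beta(N(P,P'))}=\sum_C\Bigl|\sum_{P\in C}c_P\,\zeta^{\beta(N(P,P_C))}\Bigr|^2\ge0.\qquad∎$$

## 4. Cayley graphs of vector spaces

### The graph

Let $Z=W^4$, and write its elements as $z=(x,x',y,y')$. Let $Y=\mathbb F^3$, and define a linear surjection $\pi:Z\to Y$ by
$$\pi(z)=(\ell(x),\ell'(y),\ell(x')).$$
Denote the standard basis of $\mathbb F^Y$ by $(e_w)_{w\in Y}$. The space of *labels* is
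$$L=\Bigl\{(a,b,c,g)\in\mathbb F^8\times\mathbb F^8\times\mathbb F^8\times\mathbb F^Y:\ \sum_{i=1}^8a_i=\sum_{w\in Y}w_1w_2\,g_w\Bigr\}.$$
It has dimension $p^3+23$, so $|L|=1/\delta_p$.

Call $(z,a,b,c,g)\in Z\times L$ *consistent* if the following conditions hold.

**(C1)** For every $i$ and each of the five triples $(u,v,\lambda)$ in the list
$$(x,y,a_i),\quad(x',y,b_i),\quad(x+x',y,a_i+b_i),\quad(x,y',c_i),\quad(x,y+y',a_i+c_i),$$
if $A_iu=A_iv=0$, then $\lambda=0$.

**(C2)** There is a $w\in Y$ such that $g=e_{w+\pi(z)}-e_w$.

The zero vector is consistent, and so is the negative of a consistent vector. Let $X$ be the Cayley graph of $Z\times L$ in which two vertices are adjacent if their difference is not consistent.

Condition (C1) will force the labels in a large independent set to come from bilinear forms. Condition (C2) will force the right-hand side of (3), which translation-invariant constraints cannot prescribe directly.

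### The moment bound

**Lemma 4.1.** *If $1\le r\le m/1344$, then $\mathrm M_r(X)\ge\delta_p$.*

*Proof.* For $Q\in\mathcal M^*$ with forms $q_i$ as in (2), let $I_Q$ be the set of vertices $(z,a,b,c,g)\in Z\times L$ such that
$$a_i=q_i(x,y),\qquad b_i=q_i(x',y),\qquad c_i=q_i(x,y')\quad\text{for all }i,\qquad g=e_{\pi(z)}.$$
At such a vertex, each triple in (C1) has $\lambda=q_i(u,v)$, which depends only on $A_iu$ and $A_iv$. So the difference of two vertices of $I_Q$ satisfies (C1). It also satisfies (C2), hence $I_Q$ is independent for every $Q$.

For a vertex $v$, let $f_v(Q)=\mathbf 1[v\in I_Q]$. This function is either zero or a product of $24$ functions of the form
$$\mathbf 1[Q(P)=\lambda]=\frac1p\sum_{s\in\mathbb F}\zeta^{-s\lambda}\chi_{sP}(Q)\tag{4}$$
with $|P|\le1$. So it has degree at most $24$. Take $\widetilde{\mathbb E}$ from Lemma 3.2 with $d=24r$, and set
$$\nu(J)=\widetilde{\mathbb E}\prod_{v\in J}f_v.$$

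Then $\nu(\emptyset)=1$. If $J$ contains an edge, then the product is identically zero, so $\nu(J)=0$. Since $f_v^2=f_v$, for real coefficients $c_J$ indexed by sets of at most $r$ vertices,
$$\sum_{J,J'}c_Jc_{J'}\,\nu(J\cup J')=\widetilde{\mathbb E}\Bigl(\sum_Jc_J\prod_{v\in J}f_v\Bigr)^2\ge0.$$
Thus $\nu$ is feasible.

Finally, fix $z$. The tuple prescribed by $Q$ at $z$ lies in $L$ if and only if $\sum_iq_i(x,y)=\ell(x)\ell'(y)$. Hence
$$\sum_{v\in\{z\}\times L}f_v(Q)=\mathbf 1\bigl[Q(\Phi(xy^{\mathsf T}))=\beta(xy^{\mathsf T})\bigr].$$
By (4) and the first property in Lemma 3.2, the value of $\widetilde{\mathbb E}$ on this function is $1$. So the objective value of $\nu$ is $1/|L|=\delta_p$. ∎

### The independence ratio

For $f:W^2\to\mathbb F$ and $u,v\in W$, write
$$\partial_{u,v}f(x,y)=f(x+u,y+v)-f(x+u,y)-f(x,y+v)+f(x,y).$$
All random points below are uniform and independent.

**Lemma 4.2.** *Let $f_1,\ldots,f_5:W^2\to\mathbb F$, and suppose that each of the equations*
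$$f_1(x,y)+f_2(x',y)=f_3(x+x',y),\qquad f_1(x,y)+f_4(x,y')=f_5(x,y+y')$$
*fails with probability at most $\eta<1/48$. Then there is a bilinear form $q$ such that, for all $u,v\in W$,*
$$\Pr\nolimits_{x,y}[\partial_{u,v}f_1(x,y)\ne q(u,v)]\le16\eta.$$

*Proof.* Fix $u$ and $v$, and take random $x,\bar x,y,\bar y,s\in W$. Apply the first equation with $(x,x')$ replaced by $(x,s-x)$ and by $(x+u,s-x)$. Except with probability $2\eta$,
$$f_1(x+u,y)-f_1(x,y)=f_3(s+u,y)-f_3(s,y).$$
The right-hand side does not involve $x$. Use this at the four points of $\{x,\bar x\}\times\{y,y+v\}$ to see that $\partial_{u,v}f_1(x,y)=\partial_{u,v}f_1(\bar x,y)$ except with probability $8\eta$. In the same way, the second equation gives $\partial_{u,v}f_1(\bar x,y)=\partial_{u,v}f_1(\bar x,\bar y)$ except with probability $8\eta$. So for some choice of $(\bar x,\bar y)$, the value $q(u,v)=\partial_{u,v}f_1(\bar x,\bar y)$ satisfies the required estimate.

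Next, note that
$$\partial_{u+u',v}f_1(x,y)=\partial_{u,v}f_1(x,y)+\partial_{u',v}f_1(x+u,y).$$
Since $48\eta<1$, there is a point at which all three terms equal the corresponding values of $q$. So $q$ is additive in its first argument, and likewise in its second. As $\mathbb F$ is a prime field, $q$ is bilinear. ∎

**Lemma 4.3.** *Let $g:Y\to\mathbb F^Y$. Suppose that, for all $w,w'\in Y$, there is a $u\in Y$ with $g(w)-g(w')=e_{u+w-w'}-e_u$. Then there are $\sigma\in\{1,-1\}$ and $\bar w\in Y$ such that*
$$g(w)=g(0)+\sigma(e_{\bar w+\sigma w}-e_{\bar w})\qquad\text{for all }w\in Y.$$

*Proof.* For $w\ne0$, let $d_w=g(w)-g(0)$. Its support is a pair of points with difference $\pm w$. If $w\ne w'$, then the support of $d_w-d_{w'}$ also has size $2$. So the supports of $d_w$ and $d_{w'}$ meet, and if they meet in exactly one point, then the two vectors agree there.

Suppose that the supports coincide for some $w\ne w'$. Then $p$ is odd, $w'=-w$, and $d_{w'}=-d_w$. For $w''\notin\{0,w,-w\}$, the support of $d_{w''}$ meets this pair in exactly one point. There, $d_{w''}$ agrees with both $d_w$ and $-d_w$, a contradiction.

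The supports are therefore distinct and pairwise intersecting pairs. There are at least seven of them, so they have a common point $\bar w$. All $d_w$ have the same entry at $\bar w$; call it $-\sigma$. Since $d_w$ has the form $e_{u+w}-e_u$, it follows that $d_w=\sigma(e_{\bar w+\sigma w}-e_{\bar w})$. ∎

*Proof of Theorem 1.3.* By Lemma 4.1, it remains to bound $\alpha(X)$. Let $I$ be an independent set, so that all differences of its elements are consistent. The only consistent vector with $z=0$ is zero, hence $I$ contains at most one vertex above each $z$. Write $|I|=(1-\eta)|Z|$, and assume for a contradiction that $\eta<\epsilon_p$.

By (C2), the coordinate $g$ of a vertex of $I$ depends only on $\pi(z)$. Every fiber of $\pi$ has density $p^{-3}>\eta$ in $Z$, so every value of $\pi$ occurs in $I$. This defines a function $g:Y\to\mathbb F^Y$, to which Lemma 4.3 applies by (C2). The equation defining $L$ then shows that there is a constant $k$ such that every vertex of $I$ satisfies
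$$\sum_{i=1}^8a_i=k+\sigma\bigl(\bar w_1+\sigma\ell(x)\bigr)\bigl(\bar w_2+\sigma\ell'(y)\bigr).$$
Denote the right-hand side by $f_0(x,y)$. Then $\partial_{u,v}f_0$ is the constant $\sigma\ell(u)\ell'(v)$.

Fix $i$. By (C1), in each of the five triples, the entry $\lambda$ is a function of $(A_iu,A_iv)$ on $I$. Extend these five functions by zero to the values of $(A_iu,A_iv)$ that do not occur, and regard them as functions $f_{i,1},\ldots,f_{i,5}$ on $W^2$. They satisfy both equations of Lemma 4.2 whenever $I$ has a vertex above $z$, which happens with probability $1-\eta$.

Let $q_i$ be the resulting bilinear form. If $A_iu=0$ or $A_iv=0$, then $\partial_{u,v}f_{i,1}$ is identically zero, so $q_i(u,v)=0$. Hence $q_i$ is of the form (2).

The equation $\sum_if_{i,1}(x,y)=f_0(x,y)$ fails with probability at most $\eta$. Fix $u$ and $v$. Since $4\eta+8\cdot16\eta=132\eta<1$, there is a point $(x,y)$ with the following properties: this equation holds at all four points of $\{x,x+u\}\times\{y,y+v\}$, and $\partial_{u,v}f_{i,1}(x,y)=q_i(u,v)$ for all $i$. Therefore
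$$\sum_{i=1}^8q_i(u,v)=\sigma\ell(u)\ell'(v).$$
As $u$ and $v$ are arbitrary, this solves (3), a contradiction. Conclude that $|I|\le(1-\epsilon_p)|Z|$, so $\alpha(X)\le(1-\epsilon_p)\delta_p$. ∎

## 5. From finite groups to compact groups

We use three results from the literature.

- Zhang [24]: if $X$ and $X'$ are finite vertex-transitive graphs, then their independence ratios satisfy $\alpha(X\times X')=\max\{\alpha(X),\alpha(X')\}$. Here $X\times X'$ is the direct product, in which two pairs are adjacent if they are adjacent in both coordinates.
- Zelmanov [23]: every infinite compact group has an infinite abelian subgroup.
- If $H$ is a closed subgroup of a compact metrizable group $\Gamma$, then there is a Borel map $\omega:\Gamma\to\Gamma$ that is constant on left cosets of $H$ and satisfies $\omega(\gamma)\in\gamma H$ [16, Theorem 12.17].

The last two are not needed for the circle.

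Let $\mathbb T=\mathbb R/\mathbb Z$. Denote the distance to $0$ in $\mathbb T$ by $\|\cdot\|$, and use the maximum of these distances on $\mathbb T^n$. Identify $\mathbb F_p$ with the subgroup of order $p$ of $\mathbb T$. The next lemma is a version of the standard construction of Kronecker-type sets; see Graham and Hare [12].

**Lemma 5.1.** *If $H$ is an infinite compact abelian group, then there is a prime $p$ with the following property. For every neighborhood $U$ of $1$ and all positive numbers $\eta_1,\eta_2,\ldots$, there are continuous homomorphisms $\psi_i:H\to\mathbb T$ such that, for all $k$ and all $t_1,\ldots,t_k\in\mathbb F_p$, some $x\in U$ satisfies $\|\psi_i(x)-t_i\|\le\eta_i$ for all $i\le k$. If $H$ is the circle, then every prime has this property.*

*Proof.* The dual group of $H$ is infinite. Choose a closed subgroup $K\supseteq\mathbb F_p$ of $\mathbb T$ and homomorphisms $\xi_n:H\to K$ as follows.

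If the dual has no finite exponent, take any $p$ and $K=\mathbb T$. Let the $\xi_n$ be the multiples of an element of infinite order, or else elements whose finite orders tend to infinity. If the dual has finite exponent, then it has infinitely many elements of order $p$ for some prime $p$. Take $K=\mathbb F_p$, and let the $\xi_n$ be distinct such elements.

In both cases, for every nontrivial character $\chi$ of $K$, the sequence $\chi\circ\xi_n$ eventually leaves every finite set of characters of $H$. Let $O\subseteq H$ be nonempty and open. By the Riemann–Lebesgue lemma, the integral of $\chi\circ\xi_n$ over $O$ tends to $0$. By Weyl's criterion, the image under $\xi_n$ of the normalized Haar measure on $O$ converges weakly to the Haar measure of $K$. In particular, for every $\eta>0$, the set $\xi_n(O)$ is $\eta$-dense in $K$ when $n$ is large.

Choose an open neighborhood $O_1$ of $1$ with $O_1O_1\subseteq U$. Given $O_i$, take $\psi_i$ among the $\xi_n$ so that $\psi_i(O_i)$ is $(\eta_i/2)$-dense in $K$. Then take an open neighborhood $O_{i+1}$ of $1$ with
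$$O_{i+1}O_{i+1}\subseteq O_i\cap\{x:\|\psi_i(x)\|\le\eta_i/2\}.$$

Given $t_1,\ldots,t_k$, choose $u_i\in O_i$ one after another so that $\|\psi_i(u_1\cdots u_i)-t_i\|\le\eta_i/2$. By downward induction, $u_i\cdots u_k\in O_iO_i$ for all $i$. Hence $x=u_1\cdots u_k$ lies in $U$, and $\psi_i(x)$ is within $\eta_i/2$ of $\psi_i(u_1\cdots u_i)$. ∎

**Theorem 5.2.** *If $\Gamma$ is an infinite compact metrizable group, then there is a prime $p$ with the following property. For every sequence of Cayley graphs $X_j=\mathrm{Cay}(\mathbb F_p^{n_j},R_j)$ with $n_j\ge1$ and every neighborhood $U$ of $1$, there is a closed symmetric set $S\subseteq U\setminus\{1\}$ such that $G=\mathrm{Cay}(\Gamma,S)$ satisfies*
$$0<\alpha(G)\le\sup_j\alpha(X_j)\qquad\text{and}\qquad\mathrm M_r(G)\ge\limsup_{j\to\infty}\mathrm M_r(X_j)\quad\text{for all }r\ge1.$$
*If $\Gamma$ is the circle, then every prime has this property.*

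*Proof.* Let $H$ be the closure of an infinite abelian subgroup of $\Gamma$, with $H=\Gamma$ for the circle, and take $p$ from Lemma 5.1. Choose neighborhoods $U_0$ and $U_1$ of $1$ in $H$ such that $U_0$ is closed and symmetric and $U_1^{-1}U_1\subseteq U_0\subseteq U$. Set $\eta_j=1/(2pjn_j)$.

Apply Lemma 5.1 to $U_1$, with the tolerance $\eta_j/2$ repeated $n_j$ times for each $j$. Grouping the homomorphisms gives maps $\Psi_j:H\to\mathbb T^{n_j}$. Define
$$S_k=\{s\in U_0:\Psi_j(s)\text{ is within }\eta_j\text{ of }R_j\text{ for all }j\le k\},\qquad S=\bigcap_{k\ge1}S_k.$$
These sets are compact and symmetric. They do not contain $1$, because $\eta_1<1/p$ and $0\notin R_1$. So a small enough neighborhood of $1$ in $\Gamma$ is independent, and $\alpha(G)>0$.

For the upper bound, by inner regularity it suffices to consider a compact independent set $I$. The compact set $I^{-1}I$ is disjoint from $S$, hence from some $S_k$. For each vertex $v=(v_1,\ldots,v_k)$ of $X_1\times\cdots\times X_k$, choose $x_v\in U_1$ such that $\|\Psi_j(x_v)-v_j\|\le\eta_j/2$ for all $j\le k$. If $v$ and $v'$ are adjacent, then $x_v^{-1}x_{v'}\in S_k$. So $\{v:\gamma x_v\in I\}$ is independent in the product for every $\gamma\in\Gamma$. Average over $\gamma$, as in the no-homomorphism lemma of Albertson and Collins [1], and apply Zhang's theorem to obtain
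$$\mu(I)\le\alpha(X_1\times\cdots\times X_k)=\max_{j\le k}\alpha(X_j).$$

For the lower bound, let $\kappa(\gamma)=\omega(\gamma)^{-1}\gamma$. This is a Borel map $\Gamma\to H$ with $\kappa(\gamma s)=\kappa(\gamma)s$ for all $s\in H$. Fix $j$. For $\tau\in\mathbb T^{n_j}$, let $B_\tau$ be the set of $\gamma$ for which there is a point $h(\gamma)\in\mathbb F_p^{n_j}$ with
$$\|\Psi_j(\kappa(\gamma))+\tau-h(\gamma)\|<\tfrac12(1/p-\eta_j).$$
This point is unique and is a Borel function of $\gamma$. The average of $\mu(B_\tau)$ over $\tau$ is $(1-p\eta_j)^{n_j}$, so we can fix $\tau$ with $\mu(B_\tau)\ge1-1/(2j)$.

Suppose that $\gamma$ and $\gamma s$ lie in $B_\tau$, with $s\in S$. Then $h(\gamma s)-h(\gamma)$ is at distance less than $1/p-\eta_j$ from $\Psi_j(s)$, hence at distance less than $1/p$ from a point of $R_j$. Distinct points of $\mathbb F_p^{n_j}$ are at distance at least $1/p$, so $h(\gamma s)-h(\gamma)\in R_j$. Thus $h$ is a graph homomorphism $G[B_\tau]\to X_j$, and Lemma 2.1 gives
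$$\mathrm M_r(G)\ge\bigl(1-1/(2j)\bigr)\,\mathrm M_r(X_j).$$
Let $j\to\infty$ to finish the proof. ∎

*Proof of Theorems 1.1 and 1.2.* Take $p$ from Theorem 5.2. For each $j$, take a graph $X$ from Theorem 1.3 with $m\ge1344j$, and let $X_j=X^{\vee t}$. By Lemma 2.2, we have $\alpha(X_j)\le(1-\epsilon_p)^t\delta_p^t$, and $\mathrm M_r(X_j)\ge\delta_p^t$ for $r\le j$. Theorem 5.2 now gives Theorem 1.2.

For Theorem 1.1, take $\Gamma=\mathbb T$, $p=2$, and $U=\{s:\|s\|\le1/4\}$. Then $\delta_2=2^{-31}$ and $\epsilon_2=1/132$. The set $D=\{\cos2\pi s:s\in S\}$ is a compact subset of $[0,1)$. Since $S$ is symmetric, $G_2(D)$ is $\mathrm{Cay}(\mathbb T,S)$. ∎

## 6. Finitely many distances

For finitely many distances, finite subgraphs already determine the independence number. This application of Rokhlin's lemma is known; see Candela, Chamizo, and Córdoba [7]. We include it to derive the following complement to Theorem 1.1.

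**Theorem 6.1.** *If $D\subseteq(-1,1)$ is finite, then $\lim_r\mathrm M_r(G_2(D))=\alpha(G_2(D))$.*

*Proof.* Write $G=G_2(D)=\mathrm{Cay}(\mathbb T,S)$ with $S$ finite. Let $F\subseteq\mathbb T$ be finite and nonempty, and let $r\ge|F|$. A feasible solution $\phi$ of $\mathrm M_r(G)$ restricts to a feasible solution on each copy $G[x+F]$ of $G[F]$, where level $r$ is exact. So the average of $\phi(\{x+f\})$ over $f\in F$ is at most $\alpha(G[F])$. Integrating over $x$ gives $\mathrm M_r(G)\le\alpha(G[F])$.

The group generated by $S$ is isomorphic to $\mathbb Z^k\times\mathbb Z/q\mathbb Z$ for some $k$ and $q$. Fix $\eta>0$, and let $F$ correspond to $\{1,\ldots,N\}^k\times\mathbb Z/q\mathbb Z$. For large $N$, the set $F^\circ=\{f\in F:f+S\subseteq F\}$ has at least $(1-\eta)|F|$ elements.

This group is amenable, acts freely on $\mathbb T$, and is tiled by $F$. So the Rokhlin lemma of Ornstein and Weiss [20] gives a measurable set $B$ whose translates $f+B$ with $f\in F$ are disjoint and have total measure at least $1-\eta$. If $J$ is a maximum independent set of $G[F]$, then $(J\cap F^\circ)+B$ is independent in $G$, and its measure is at least $\alpha(G[F])-2\eta$. Hence $\alpha(G)\le\lim_r\mathrm M_r(G)\le\alpha(G)+2\eta$. ∎

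## 7. Discussion and future directions

If $\phi$ is feasible for level $r$, then the kernel $\phi(\{x,y\})$ satisfies every Boolean quadratic inequality with at most $r$ support points [18]. So adding finitely many such inequalities to the two-point bound does not close the gap in Theorem 1.1 either. In $\mathbb R^n$ with $n\ge2$ and finitely many forbidden distances, by contrast, finitely many inequalities bring the bound arbitrarily close to the optimal density; see [9] and Davies [8, Theorem 2.1].

The constants above were not optimized. The construction gives $\alpha(G)\le(\lim_r\mathrm M_r(G))^{1+c}$ for a small absolute constant $c>0$, with both sides arbitrarily small. It does not decide whether $\alpha(G)$ can be arbitrarily small while the limit stays above a fixed positive number. By Theorem 5.2, such a gap at unbounded levels for Cayley graphs of $\mathbb F_2^n$ would carry over to the circle.

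Finally, Theorems 1.1 and 6.1 leave open whether the moment hierarchy converges on the circle when $D$ is compact and countable.
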